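# A Stochastic Algorithm for Min–Max Saddle Points of $(k+1)$-Convex Landscapes With a Dimension-Free Global Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The saddle point that controls a transition is defined globally, as the highest point of the lowest path or $k$-dimensional surface with a given boundary. Local saddle searches cannot tell whether they have found it. We show that this global problem is tractable on a compact convex region on which the $k+1$ smallest Hessian eigenvalues have a nonnegative sum. The condition allows many wells, degenerate critical points, and unstable directions that are unknown and rotate. The algorithm releases projected stochastic gradient descent walkers from an arbitrary initial surface, drives them with common minibatches, and solves linear systems modulo two on their final positions. It uses no Hessians or eigenvectors. For fixed $k$, normalized data, and unbiased Lipschitz sample gradients of bounded variance, $\widetilde O(\epsilon^{-2k-10})$ stochastic gradient evaluations suffice in every dimension. With probability at least $2/3$, they yield the homological min–max level to accuracy $\epsilon$ and an $\epsilon$-optimal surface. If this level lies above the boundary and carries a single stationary point, interior and nondegenerate, that point is an index-$k$ saddle and the algorithm approximates it. If only the sum of the $k+2$ smallest eigenvalues is nonnegative, every algorithm needs a number of queries exponential in the dimension.

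## 1. Introduction

Activation energies, critical nuclei and transition pathways are described by saddle points of an energy $f$. Between two given states, the relevant saddle is the mountain pass [2], whose energy is the least height that a connecting path must reach. Replacing paths by $k$-dimensional surfaces produces saddles of higher index in the same way [4]. A landscape may have many other saddles, and local information does not identify the min–max one among them.

Most numerical methods either deform a path, as the string method does [8], or move one point along a reflected gradient, as the gentlest ascent and high-index saddle dynamics do [9, 28]. Methods of the second kind can diverge or cycle even in the plane [18]. Level set methods [19, 23] address the min–max problem directly. Switched diffusions [16] and weighted Langevin particles [17] use noise to explore globally. We know of no bound for these methods that gives the min–max level at a cost polynomial in the dimension. Some hypothesis is needed: for general nonconvex–nonconcave min–max problems, even finding a stationary point takes exponentially many queries [3].

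Shi, Zhang and Du [25] began the convergence analysis of saddle search with stochastic derivatives and an unknown unstable space. Derivative-free and second-order methods have followed [6, 7]. The main theorem of [25] is local. Its global results assume either a strongly convex–concave function with a known splitting or a nearly constant Hessian, and in both cases there is only one critical point. For minimization, convexity alone gives stochastic gradient descent (SGD) a global guarantee that is independent of the dimension [22]. We ask what plays the role of convexity for saddle search on landscapes with several critical points.

Our answer is the inequality $\lambda_1+\dots+\lambda_{k+1}\ge0$ for the ordered Hessian eigenvalues, which for $k=0$ is convexity. Under this condition on a compact convex region, we compute the global min–max level and a nearly optimal surface. For fixed $k$, the number of stochastic gradients is polynomial in $1/\epsilon$ and independent of the dimension, and the remaining arithmetic is also polynomial (Theorem 4.5). We require that sample gradients be Lipschitz and that one sample can be evaluated at several points. The number $k+1$ cannot be raised to $k+2$, and the exponent of $1/\epsilon$ must grow linearly with $k$ (Propositions 5.1 and 5.2). To our knowledge the upper bound is new even for mountain passes and exact gradients.

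Several ingredients are known. The eigenvalue condition is the $p$-convexity of Sha and Wu [24, 27], with $p=k+1$; see also Harvey and Lawson [15]. It makes the gradient flow nonexpanding on $p$-dimensional volumes, a mechanism that Smith [26] and Li and Muldowney [20] used with $p=2$ to exclude periodic orbits. Reading critical levels from a point cloud comes from persistent homology [5, 11]. The closest saddle search in spirit is that of Lelièvre and Parpas [17], whose particles also follow the unreflected gradient but carry tangent vectors and are resampled.

The new step concerns the $(k+1)$-dimensional sheet formed by continually released walkers that share their noise. This sheet may be stretched exponentially in some directions, but its volume stays polynomially bounded. We prove that polynomially many random walkers cover every place where it has appreciable local volume, and that those places, together with the initial surface, already determine the min–max level.

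Section 2 defines the problem. Section 3 recovers a surface from a point cloud. Section 4 presents and analyzes the algorithm. Section 5 gives examples and lower bounds, and Section 6 concludes. Two proofs are placed in the Appendix.

## 2. Saddle points and the min–max level

Let $K\subset\mathbb R^d$ be compact and convex, let $\Pi$ be the Euclidean projection onto $K$, and let $1\le k\le d-1$. Throughout, $m=k+1$. All chains and homology groups have coefficients modulo two.

The input is an initial surface $\Sigma_0$, the sum of the $n_0$ $k$-simplices of a finite geometric simplicial complex in $K$, with boundary $\Gamma=\partial\Sigma_0\neq0$. We write $|\Sigma|$ for the union of the simplices of a polyhedral chain $\Sigma$, and we identify a chain with its subdivisions. We say that $\Gamma$ *bounds in* a set $E$ if $|\Gamma|\subset E$ and the class of $\Gamma$ in $H_{k-1}(E)$ is zero. The min–max level is

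$$
c=\inf\big\{t:\ \Gamma\text{ bounds in }\{x\in K:f(x)<t\}\big\}
=\inf_{\partial\Sigma=\Gamma}\ \max_{|\Sigma|}f. \tag{2.1}
$$

The last infimum runs over polyhedral chains in $K$. The two expressions agree because a singular chain can be finely subdivided and then straightened. If $k=1$ and $\Sigma_0$ is the segment from $a$ to $b$, then $c$ is the mountain pass level between $a$ and $b$ in $K$.

**Assumption 2.1 ($(k+1)$-convexity).** The function $f$ is $C^2$ near $K$, and the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\nabla^2f(x)$ satisfy

$$\lambda_1+\dots+\lambda_{k+1}\ge0\qquad\text{for all }x\in K.$$

By Ky Fan's minimum principle, this says that $\operatorname{tr}(Q^\top\nabla^2f(x)Q)\ge0$ for every $d\times m$ matrix $Q$ with orthonormal columns.

**Assumption 2.2 (Regularity and noise).** The set $K$ contains $0$ and has diameter at most $1$. Moreover $f(0)=0$ and $\|\nabla f\|\le1$ on $K$. The algorithm can draw independent samples $\omega$ and evaluate a field $g(\cdot\,;\omega)$, which is $C^1$ near $K$, at any points of $K$. For $x\in K$,

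$$
\mathbb E\,g(x;\omega)=\nabla f(x),\qquad \mathbb E\|g(x;\omega)-\nabla f(x)\|^2\le1,
$$
$$
\mathbb E\,Dg(x;\omega)=\nabla^2f(x),\qquad \|Dg(x;\omega)\|\le1 .
$$

Norms are Euclidean or operator norms. Each evaluation of $g$ at one point counts as one query. The matrix $Dg$ need not be symmetric and is never evaluated. The constants $1$ are a normalization: with diameter $D$, gradient bound $G$, Lipschitz constant $L$ and variance $\sigma^2$, energy is measured in units of $\max(LD^2,GD,\sigma D)$. After scaling, the assumption covers the three noise models in the experiments of [25], namely additive Gaussian noise, minibatches of smooth losses, and random coordinates.

**Remark 2.3.** Suppose $x=(u,y)$ with $u\in\mathbb R^k$, $\nabla^2_{yy}f\succeq\mu I$ for some $\mu>0$, and $\|\nabla^2f\|\le L$. By Young's inequality, the Hessian of $f(su,y)$ is bounded below by
$$\operatorname{diag}\big(-s^2(L+2L^2/\mu)I_k,\ \tfrac\mu2I_{d-k}\big).$$
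Hence $f(su,y)$ is $(k+1)$-convex once $ks^2(L+2L^2/\mu)\le\mu/2$. Both globally convergent classes of [25] are of this type. For a nearly constant Hessian, take $y$ in the stable space of any one Hessian. Assumption 2.1 itself requires no fixed splitting; see Section 5.1.

Fix $\epsilon\in(0,1]$ and put $r=1/\lceil30/\epsilon\rceil$. Let $\Lambda$ be the least integer with $\Lambda\ge4$ and

$$e^{\Lambda/4}\ge20\,n_0\,(m\Lambda/r)^m. \tag{2.2}$$

Then $m\le\Lambda=O(m\log(mn_0/r))$. Define

$$\theta=\Big(\frac r{m\Lambda}\Big)^m,\qquad T=\frac{\Lambda^2}r,\qquad A=20\,n_0T .$$

Since $m\ge2$, (2.2) gives

$$A\le e^{\Lambda/4},\qquad \theta\ge20\,e^{-\Lambda/4}. \tag{2.3}$$

Subdivide $\Sigma_0$ edgewise [10], cutting each edge into $k/r$ parts. The resulting simplices have diameter at most $r$. Their vertex set $X_0$ has at most $n_0(k/r+1)^k\le e^{\Lambda/4}/20$ elements.

## 3. Recovering a surface from a point cloud

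For a finite set $X\subset K$, let $\mathcal R(X)$ be the abstract simplicial complex of subsets of $X$ with diameter at most $8r$. The subdivided $\Gamma$ is a cycle of $\mathcal R(X_0)$. Deciding whether it bounds in $\mathcal R(X)$ means solving a linear system modulo two. Replacing each simplex of a solution by its convex hull gives a polyhedral chain $\Sigma$ in $K$. Since $f$ is $1$-Lipschitz,

$$\partial\Sigma=\Gamma,\qquad c\le\max_{|\Sigma|}f\le\max_Xf+8r. \tag{3.1}$$

To prove that a solution exists we use rectifiable chains modulo two. They appear only in the analysis. Let $\mathbf I_j(K)$ denote the $j$-dimensional ones supported in $K$ that have finite mass and finite boundary mass. Write $\mathbf M(W)$ for the mass of $W$, $\|W\|$ for its mass measure, $\operatorname{spt}W$ for its support, and $W\llcorner E$ for its restriction to $E$. We use the following standard facts [12, §§4.1, 4.2, 4.4, in particular 4.2.26], [13].

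**(F1) Density.** At $\|W\|$-almost every $x$, $\|W\|(B(x,s))/(\omega_js^j)\to1$ as $s\to0$. Here $\omega_j$ is the volume of the unit $j$-ball.

**(F2) Maps.** Lipschitz pushforward commutes with $\partial$. It satisfies $\operatorname{spt}\varphi_\#W\subset\varphi(\operatorname{spt}W)$ and
$$\|\varphi_\#W\|(E)\le\int_{\varphi^{-1}(E)}J\varphi\,d\|W\|,$$
where $J\varphi$ is the tangential Jacobian. For a Lipschitz homotopy $H$,
$$\partial H_\#([0,1]\times W)=H(0,\cdot)_\#W+H(1,\cdot)_\#W+H_\#([0,1]\times\partial W).$$

**(F3) Cones.** If $j\ge1$, $x\in K$, and $S\in\mathbf I_j(K)$ is supported within distance $s$ of $x$, then the cone $C_xS$ satisfies $\partial C_xS=S+C_x\partial S$ and $\mathbf M(C_xS)\le s\,\mathbf M(S)/(j+1)$.

**(F4) Slices.** If $u$ is $1$-Lipschitz, then for almost every $s$,
$$\partial(W\llcorner\{u<s\})=(\partial W)\llcorner\{u<s\}+\langle W,u,s\rangle .$$
The slice $\langle W,u,s\rangle$ belongs to $\mathbf I_{j-1}(K)$ and is supported in $\operatorname{spt}W\cap\{u=s\}$. Its mass is at most $\frac d{ds}\|W\|(\{u<s\})$.

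**(F5) Compactness.** A sequence in $\mathbf I_j(K)$ with bounded mass and boundary mass has a subsequence converging in the flat norm to an element of $\mathbf I_j(K)$. Mass is lower semicontinuous under this convergence.

**(F6) Homology.** A simplicial cycle that bounds a rectifiable chain in a finite polyhedron also bounds a simplicial chain there.

Call $x\in K$ *heavy* for $W\in\mathbf I_m(K)$ if $\|W\|(\overline B(x,r))\ge\theta$. The first lemma removes the light parts of a chain, even when they carry most of its mass.

**Lemma 3.1 (Removal of light parts).** *Let $W\in\mathbf I_m(K)$ with $\mathbf M(W)\le A$. There is $W'\in\mathbf I_m(K)$ with $\partial W'=\partial W$ such that every point of $\operatorname{spt}W'$ is heavy for $W$ or lies within distance $r$ of $\operatorname{spt}\partial W$.*

*Proof.* See the Appendix. The statement is in the spirit of Guth's theorem that small local volume forces small width [14]. The proof minimizes a scaled flat norm [21] and uses a density estimate of the kind familiar from [1]. ∎

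**Proposition 3.2 (Reconstruction).** *Let $W\in\mathbf I_m(K)$ satisfy $\mathbf M(W)\le A$ and $\partial W=\Sigma_0+Y$, with $f\le t$ on $\operatorname{spt}Y$. Let $X\supset X_0$ be a finite subset of $K$ such that every heavy point of $W$ is within $3r$ of $X$. Then $\Gamma$ bounds in $\mathcal R(X')$, where $X'=X\cap\{f\le t+5r\}$.*

*Proof.* Since $\partial Y=\Gamma$, we have $f\le t$ on $|\Gamma|$. Thus the vertices of $\Gamma$ belong to $X'$.

Take $W'$ from Lemma 3.1. A point of $\operatorname{spt}W'$ at which $f>t+r$ is farther than $r$ from $\operatorname{spt}Y$. It is therefore heavy for $W$ or within $r$ of $|\Sigma_0|$. In both cases it is within $3r$ of $X$.

Choose $s\in(t+r,t+2r)$ at which (F4) holds for $W'$ and $f$, and set
$$\Sigma'=\Sigma_0\llcorner\{f<s\}+\langle W',f,s\rangle .$$
Then $\Sigma'+Y=\partial(W'\llcorner\{f<s\})$, so $\partial\Sigma'=\Gamma$. Every point of $\operatorname{spt}\Sigma'$ has $f\le s$ and lies within $3r$ of $X$, hence within $3r$ of $X'$.

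On the closed $3r$-neighborhood of $X'$, define a map $\varphi$ into $\mathbb R^{X'}$ by
$$\varphi_x(z)=\frac{(4r-\|z-x\|)_+}{\sum_{x'\in X'}(4r-\|z-x'\|)_+}.$$
The denominator is at least $r$, so $\varphi$ is Lipschitz. The point $\varphi(z)$ lies in the simplex spanned by $\{x\in X':\|x-z\|<4r\}$, which belongs to the standard realization of $\mathcal R(X')$. Thus $\varphi_\#\Gamma$ bounds $\varphi_\#\Sigma'$ in that realization.

If $z$ lies in a simplex of the subdivided $\Gamma$, all vertices of that simplex are within $r$ of $z$. The straight homotopy from $\varphi$ to the canonical embedding of $|\Gamma|$ therefore stays in the realization. Facts (F2) and (F6) finish the proof. ∎

## 4. Stochastic algorithm with unknown unstable directions

Let $F(x)=f(x)+\frac r2\|x\|^2$. On $K$ we have $0\le F-f\le r/2$, $\|\nabla F\|\le2$ and $\|\nabla^2F\|\le2$. Define

$$
\alpha=\frac r{12m},\quad n=\frac T\alpha,\quad \zeta=\frac r\Lambda,\quad B=\frac{480\,n}{\zeta^2},\quad p=\Big(\frac\theta{2A}\Big)^2,\quad N=\Big\lceil\frac1p\log\frac{15}p\Big\rceil .
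$$

Here $\alpha$ is the step size, $n$ the number of steps, $B$ the batch size and $N$ the number of walkers. At step $i$, a fresh batch defines

$$
G_i(x)=rx+\frac1B\sum_{b=1}^Bg(x;\omega_{i,b}),\qquad H_i(s,x)=\Pi\big(x-s\alpha G_i(x)\big),\qquad \Phi_i=H_i(1,\cdot).
$$

**Algorithm 4.1 (Stochastic min–max saddle search).**

1. Give each of $N$ walkers an independent label $(j,s,x)$, uniform on $\{1,\dots,n\}\times[0,1]\times|\Sigma_0|$.
2. For $i=1,\dots,n$, draw one batch and use it for all walkers. Place each walker with $j=i$ at $H_i(s,x)$. Move each walker with $j<i$ from its position $y$ to $\Phi_i(y)$.
3. Let $X$ consist of $X_0$ and the final positions. Compute estimates $\hat f$ of $f$ and $\hat g$ of $\nabla f$ on $X$ that are all accurate to $r$ with probability at least $14/15$.
4. Find the least $\hat c$ such that $\Gamma$ bounds in $\mathcal R(X\cap\{\hat f\le\hat c\})$. Return $\hat c$ and a corresponding polyhedral chain $\hat\Sigma$. Report failure if no such level exists.

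For step 3, let $U$ be uniform on $[0,1]$. Then $\langle g(Ux;\omega),x\rangle$ has mean $f(x)$ and second moment at most $2$. Median-of-means estimation, whose version for vectors is also dimension-free [22], needs $O(r^{-2}\log|X|)$ queries per point.

### 4.1. One step of the iteration

**Lemma 4.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $G$ be $\nabla F$ or one of the $G_i$, and let $H$ and $\Phi$ be the associated maps.*

*(a) For a fixed Lipschitz map $\psi$ from an $m$-dimensional polytope into $K$,*
$$\mathbb E\int\big(J(\Phi\circ\psi)\big)^2\le e^{-2\alpha r}\int(J\psi)^2 .$$
*If $G=\nabla F$, then also $\mathbf M(\Phi_\#W)\le e^{-\alpha r}\mathbf M(W)$ for all $W\in\mathbf I_m(K)$.*

*(b) $JH(s,x)\le2\alpha\|G(x)\|$ almost everywhere on $[0,1]\times|\Sigma_0|$.*

*(c) $F(H(s,x))\le F(x)+\frac\alpha2\|G(x)-\nabla F(x)\|^2$ for all $s\in[0,1]$ and $x\in K$.*

*Proof.* The projection is $1$-Lipschitz, so composing with it increases neither Jacobians nor mass.

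(a) Fix $x\in K$ and a $d\times m$ matrix $Q$ with orthonormal columns. Put $M=DG(x)$ and $\tau=\operatorname{tr}(Q^\top MQ)$. Then $\|M\|\le2$, $|\tau|\le2m$ and $\mathbb E\tau\ge mr$. A positive semidefinite $m\times m$ matrix $S$ satisfies $\det S\le e^{\operatorname{tr}S-m}$. Hence
$$\det\big(Q^\top(I-\alpha M)^\top(I-\alpha M)Q\big)\le\exp(-2\alpha\tau+4m\alpha^2).$$
By Hoeffding's lemma, the expectation of the right side is at most
$$\exp(-2\alpha mr+8m^2\alpha^2+4m\alpha^2)\le e^{-\alpha mr}\le e^{-2\alpha r}.$$
Apply this at each point where $J\psi\neq0$, with $Q$ spanning the range of $D\psi$, and integrate. For $G=\nabla F$ the bound is deterministic, and (F2) gives the mass estimate.

(b) Before projection, the derivative in $s$ has norm $\alpha\|G(x)\|$. The derivative in each unit tangent direction has norm at most $1+2\alpha$. Now use Hadamard's inequality and $(1+2\alpha)^k\le2$.

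(c) Let $t=s\alpha>0$ and $\Delta=H(s,x)-x$. The projection inequality gives $\langle G(x),\Delta\rangle\le-\|\Delta\|^2/t$. With $\delta=\|G(x)-\nabla F(x)\|$ and $t\le1/2$,
$$F(x+\Delta)-F(x)\le\delta\|\Delta\|-\frac{\|\Delta\|^2}t+\|\Delta\|^2\le\delta\|\Delta\|-\frac{\|\Delta\|^2}{2t}\le\frac{t\delta^2}2 .\qquad∎$$

### 4.2. Exact gradients and a small comparison surface

Definition (2.1) does not bound the complexity of a nearly optimal surface. The exact gradient step supplies a bound that is independent of $d$.

**Proposition 4.2.** *Under Assumptions 2.1 and 2.2, there is a polyhedral chain $\Sigma_*$ in $K$ with at most $e^{m\Lambda/2}$ simplices such that $\partial\Sigma_*=\Gamma$ and $\max_{|\Sigma_*|}f\le c+14r$.*

*Proof.* Let $S=\{x\in K:F(x)\le c+r\}$, and define
$$A_*=\inf\{\mathbf M(W):W\in\mathbf I_m(K),\ \operatorname{spt}(\partial W+\Sigma_0)\subset S\}.$$
By (2.1), $S$ contains a polyhedral chain $\Sigma$ with boundary $\Gamma$. The cone over $\Sigma_0+\Sigma$ is admissible, so $A_*<\infty$.

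Take $G=\nabla F$. For an admissible $W$, set $W^+=\Phi_\#W+H_\#([0,1]\times\Sigma_0)$. By (F2),
$$\partial W^++\Sigma_0=\Phi_\#(\partial W+\Sigma_0)+H_\#([0,1]\times\Gamma). \tag{4.1}$$
Lemma 4.1(c) shows that $W^+$ is admissible. Parts (a) and (b), together with $\mathbf M(\Sigma_0)\le n_0$, give
$$A_*\le e^{-\alpha r}A_*+4\alpha n_0 .$$
Therefore $A_*\le8n_0/r<A$.

Choose an admissible $W$ of mass at most $A$, and a maximal disjoint family of closed $r$-balls centered at its heavy points. There are at most $A/\theta$ such balls, and every heavy point is within $2r$ of a center. By (2.3), the centers together with $X_0$ form a set of at most $e^{\Lambda/2}$ points. Apply Proposition 3.2 to this set with $t=c+r$, and then use (3.1). ∎

### 4.3. Stochastic gradients and global convergence

Fix $\Sigma_*$, independently of all samples. The algorithm does not know this chain. Let $W_0=C_0(\Sigma_0+\Sigma_*)$ and $Y_0=\Sigma_*$, and define

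$$
W_i=(\Phi_i)_\#W_{i-1}+(H_i)_\#([0,1]\times\Sigma_0),\qquad
Y_i=(\Phi_i)_\#Y_{i-1}+(H_i)_\#([0,1]\times\Gamma).
$$

The computation in (4.1) gives, for every realization of the batches,

$$\partial W_i=\Sigma_0+Y_i. \tag{4.2}$$

This identity is the reason for sharing the batches and releasing walkers at all times. We now check the hypotheses of Proposition 3.2 for $W_n$.

**Lemma 4.3 (The low boundary stays low).** *Under Assumptions 2.1 and 2.2, with probability at least $14/15$ we have $f\le c+15r$ on $\operatorname{spt}Y_n$.*

*Proof.* See the Appendix. The gradient error need only be controlled on a set whose covering number does not depend on $d$. ∎

**Proposition 4.4 (Walkers cover the heavy points).** *Under Assumptions 2.1 and 2.2, with probability at least $12/15$, we have $\mathbf M(W_n)\le A$ and every heavy point of $W_n$ is within $3r$ of the final position of a walker.*

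*Proof.* Give the label space $\mathcal P=\{1,\dots,n\}\times[0,1]\times|\Sigma_0|$ its product measure, whose total mass is at most $nn_0$. The final position of a walker is
$$\Psi(j,s,x)=\Phi_n\circ\dots\circ\Phi_{j+1}\big(H_j(s,x)\big).$$
Unrolling the recursion gives
$$W_n=V+\Psi_\#\mathcal P,\qquad V=(\Phi_n\circ\dots\circ\Phi_1)_\#W_0,$$
where $\mathcal P$ is regarded as a sum of prisms.

The chain $W_0$ has at most $2e^{m\Lambda/2}$ simplices. Each is an affine image of the standard simplex with Jacobian at most $1$. Apply Lemma 4.1(a) at each step, conditionally on the earlier batches, and then use the Cauchy–Schwarz inequality. This gives
$$\mathbb E\,\mathbf M(V)\le2e^{m\Lambda/2-rT}\le2e^{-\Lambda^2/2}\le\theta/30 .$$
Hence $\mathbf M(V)\le\theta/2$ with probability at least $14/15$.

Next, $\mathbb E\|G_j(x)\|^2\le5$. Parts (a) and (b) of Lemma 4.1 yield
$$\mathbb E\int_{\mathcal P}(J\Psi)^2\le20\alpha^2nn_0 .$$
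With probability at least $14/15$, the integral is at most $300\alpha^2nn_0$.

Fix batches for which both bounds hold. The final positions are then independent with a common law $\pi$. By (F2) and Cauchy–Schwarz, every Borel set $E$ satisfies
$$\|W_n\|(E)\le\frac\theta2+\big(nn_0\,\pi(E)\big)^{1/2}\big(300\alpha^2nn_0\big)^{1/2}\le\frac\theta2+18\,n_0T\sqrt{\pi(E)} .$$
It follows that $\mathbf M(W_n)\le A$, and that $\pi(\overline B(x,r))\ge p$ at every heavy point $x$.

Choose a maximal disjoint family of closed $r$-balls centered at heavy points. It has at most $1/p$ members. The probability that one of them contains no walker is at most $p^{-1}e^{-Np}\le1/15$. Every heavy point is within $2r$ of one of their centers, which proves the claim. ∎

These results combine into the main theorem.

**Theorem 4.5 (Global dimension-free convergence).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\epsilon\in(0,1]$. For every initial surface $\Sigma_0$ as in Section 2, Algorithm 4.1 returns, with probability at least $2/3$, a number $\hat c$ and a polyhedral chain $\hat\Sigma$ in $K$ such that*
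$$|\hat c-c|\le\epsilon,\qquad\partial\hat\Sigma=\Gamma,\qquad\max_{|\hat\Sigma|}f\le c+\epsilon .$$
*It uses $\widetilde O(n_0^2\,\epsilon^{-2k-10})$ stochastic gradient evaluations and at most as many projections. Here $\widetilde O$ hides a factor $(k\log(2n_0/\epsilon)+2)^{O(k)}$ and nothing that depends on $d$. For fixed $k$, the remaining work is $d\cdot\operatorname{poly}(n_0/\epsilon)$ arithmetic operations, where the polynomial has degree $O(k^2)$.*

*Proof.* With probability at least $2/3$, the conclusions of Lemma 4.3 and Proposition 4.4 hold and the estimates of step 3 are accurate. By (4.2) and Proposition 3.2, $\Gamma$ then bounds in $\mathcal R(X\cap\{f\le c+20r\})$. Therefore $\hat c\le c+21r$. The vertices of $\hat\Sigma$ satisfy $f\le\hat c+r$, so (3.1) gives
$$c\le\max_{|\hat\Sigma|}f\le\hat c+9r\le c+30r\le c+\epsilon. \tag{4.3}$$

Step 2 makes at most $NnB$ queries, where
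$$N=\widetilde O(n_0^2\epsilon^{-2k-4}),\qquad n=\widetilde O(\epsilon^{-2}),\qquad B=\widetilde O(\epsilon^{-4}).$$
Step 3 fits within the same bound. Step 4 computes $|X|^2$ distances and solves at most $|X|$ linear systems modulo two, each with at most $|X|^{k+1}$ equations and unknowns. ∎

For $k=1$ the last step is a minimax path problem in a graph. One joins walkers that are close to each other and finds the path from $a$ to $b$ whose highest vertex is lowest. For any $k$, the failure probability drops to $\delta$ if one merges $O(\log(1/\delta))$ independent clouds and runs step 3 with confidence $1-\delta/2$.

The output also locates the saddle. Let $R(x)=x-\Pi(x-\nabla f(x))$. Its zeros are the stationary points of $f$ on $K$, and it equals $\nabla f$ near an interior critical point. Among the vertices of $\hat\Sigma$ with $\hat f\ge\hat c-30r$, let $\hat x$ minimize $\|x-\Pi(x-\hat g(x))\|$.

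**Corollary 4.6 (Locating the saddle).** *In the setting of Theorem 4.5, suppose that $c>\max_{|\Gamma|}f$. On the same event of probability at least $2/3$,*
$$|f(\hat x)-c|\le2\epsilon,\qquad\|R(\hat x)\|\le3\sqrt\epsilon .$$
*Suppose further that $f$ is $C^3$ and has exactly one stationary point $x^*$ at level $c$, which is interior and nondegenerate. Then $x^*$ has Morse index $k$, and $\|\hat x-x^*\|\le5\kappa\sqrt\epsilon$, where*
$$\kappa=\sup_{x\in K\setminus\{x^*\}}\frac{\|x-x^*\|}{\|R(x)\|+|f(x)-c|}<\infty .$$

*Proof.* We use the classical deformation argument [4]. Put $\Theta_s(x)=\Pi(x-s\nabla f(x))$ for $s\in[0,1]$. The projection inequality and $\|\nabla^2f\|\le1$ give
$$f\circ\Theta_s\le f,\qquad f\circ\Theta_1\le f-\tfrac12\|R\|^2 .$$
The cycle $\Gamma$ bounds in $\Theta_1(|\hat\Sigma|)\cup\bigcup_s\Theta_s(|\Gamma|)$, and $f<c$ on the second set. So some $z\in|\hat\Sigma|$ has $f(\Theta_1z)\ge c$. This forces $f(z)\ge c$ and $\|R(z)\|\le\sqrt{2\epsilon}$.

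A vertex within $8r$ of $z$ has $\hat f\ge c-9r\ge\hat c-30r$, so it is a candidate for $\hat x$. Since $R$ is $3$-Lipschitz,
$$\|R(\hat x)\|\le\sqrt{2\epsilon}+24r+2r\le3\sqrt\epsilon .$$
By (4.3), $c-40r\le f(\hat x)\le c+\epsilon$. This proves the first claim.

Nondegeneracy near $x^*$ and compactness away from it give $\kappa<\infty$. The distance bound follows.

For the index, let $U$ be an open ball about $x^*$ in Morse coordinates. If $f(z)<c+\eta$ and $f(\Theta_1z)\ge c$, then $\|R(z)\|\le\sqrt{2\eta}$ and $|f(z)-c|\le\eta$. For small $\eta$ this implies $\Theta_1z\in U$. Hence $\Gamma$ bounds in $\{f<c\}\cup U$. It does not bound in $\{f<c\}$, because singular chains have compact support. The exact sequence of the pair and excision give $H_k(U,U\cap\{f<c\})\neq0$. For a nondegenerate critical point, this group is nonzero only in the degree equal to its index. ∎

The constant $\kappa$ depends on the landscape. For small $\epsilon$, the point $\hat x$ supplies the close initial condition required by the local $O(1/n)$ theorem of [25].

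## 5. Examples and lower bounds

### 5.1. Landscapes covered by the assumption

In the plane, $2$-convexity means $\Delta f\ge0$. The double well $(1-u^2)^2+3y^2$ is an example. Its Hessian on the line $u=1$ is $\operatorname{diag}(8,6)$, so the index-one saddle dynamics started there reads $\dot u=0$, $\dot y=6y$ and never approaches the saddle; compare [18]. Thus Assumption 2.1 does not make the reflected gradient converge globally.

For a complex polynomial $P$, the function $|P(z)|^2$ is $2$-convex and has a well at each root. For $P(z)=z^3-1$, every direction has negative curvature at some point near the origin, so no splitting as in Remark 2.3 exists.

In any dimension, consider a discretized field energy $\frac12x^\top Mx+\sum_iw_i(x_i)$ with $M$ symmetric and $w_i''\ge-\gamma$. It is $(k+1)$-convex whenever $\gamma$ is at most the mean of the $k+1$ smallest eigenvalues of $M$. The class is also closed under rotations, translations and sums.

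### 5.2. Sharpness of the eigenvalue condition

Suppose only that $\lambda_1+\dots+\lambda_{k+1}\ge-\rho$ for a known $\rho\in(0,1]$. Applying Theorem 4.5 to $\frac12\big(f+\frac\rho{2m}\|x\|^2\big)$ gives $c$ to accuracy $\epsilon+\rho/(2m)$. For fixed $k$, an error of order $\rho$ is unavoidable at subexponential cost. The proof is the usual hidden-direction argument.

**Proposition 5.1.** *Let $d\ge k+2$ and $\rho\in(0,1]$. There are $K$, $\Sigma_0$ with $n_0=k!$, and a family of smooth functions satisfying Assumption 2.2 with exact gradients, such that on $K$*
$$\lambda_1+\dots+\lambda_{k+1}\ge-\rho,\qquad\lambda_1+\dots+\lambda_{k+2}\ge0 ,$$
*and the following holds. Any randomized algorithm that estimates $c$ to accuracy $\rho/(100km)$ with probability $2/3$ on this family needs at least $\frac13e^{(d-k)/(800k)}$ queries in $K$, even if each query returns all derivatives.*

*Proof.* We rescale at the end. Write $x=(u,y)$, let $K$ be the product of $[-1,1]^k$ and the unit ball of $\mathbb R^{d-k}$, and let $\Sigma_0$ triangulate $[-1,1]^k\times\{0\}$. Put
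$$a=\frac\rho{8km},\qquad b=2ka,\qquad t_0=\frac1{10\sqrt k}.$$
Choose a smooth $h$ that vanishes for $t\le t_0/2$, satisfies $0\le h''\le3b/2$, and has $h''=3b/2$ for $t\ge t_0$. For a unit vector $v$, set
$$f_0=-\tfrac a2\|u\|^2+\tfrac b2\|y\|^2,\qquad f_v=f_0-h(\langle y,v\rangle).$$

The Hessian of $f_v$ has the eigenvalue $-a$ with multiplicity $k$, one eigenvalue in $[-b/2,b]$, and the eigenvalue $b$ with multiplicity $d-k-1$. The sums of the $k+1$ and $k+2$ smallest eigenvalues are therefore at least $-b$ and $0$. Rescaling $K$ to diameter $1$ multiplies Hessians by $4m$, and $4mb=\rho$. All gradients vanish at $0$, so the stated bounds hold after rescaling.

Every chain with boundary $\Gamma$ meets $\{u=0\}$, so $c(f_0)=0$. For $f_v$, use the surface
$$\big(\partial[-1,1]^k\times[0,v]\big)\cup\big([-1,1]^k\times\{v\}\big).$$
We have $h(t)\ge\frac{3b}4(t-t_0)_+^2$. On the first part, this gives $f_v\le-\frac a2+\frac32bt_0^2=-0.47a$. On the second part, $f_v\le\frac b2-\frac{3b}4(0.9)^2<-\frac a5$. Hence $c(f_v)<-\rho/(40km)$.

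Draw $v$ uniformly and run the algorithm on $f_0$. Each query satisfies $\langle y,v\rangle\ge t_0/2$ with probability at most $e^{-(d-k)t_0^2/8}$. If no query does, the run on $f_v$ is identical. The two sets of correct answers are disjoint, so the runs must differ with probability at least $1/3$. A union bound finishes the proof. ∎

### 5.3. Dependence on the index

**Proposition 5.2.** *For each $k$, under Assumptions 2.1 and 2.2, estimating $c$ to accuracy $\epsilon$ with probability $2/3$ requires $\Omega_k(\epsilon^{-k/2})$ queries in the worst case as $\epsilon\to0$. This holds already for $d=k+1$, $n_0=k!$ and exact derivatives.*

*Proof.* Let $K=[0,m^{-1/2}]^m$, with coordinates $(u,y)\in\mathbb R^k\times\mathbb R$, and let $\Sigma_0$ be the face $y=0$. Take $f=w(u)+y^2/2$. Here $w$ is either zero or a smooth bump of height $3\epsilon$, supported inside the face, with $\|\nabla^2w\|\le1/k$. Both assumptions hold. Every chain with boundary $\Gamma$ projects onto the whole face, so $c=\max w$.

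The bump can have radius $O_k(\sqrt\epsilon)$, which allows $\Omega_k(\epsilon^{-k/2})$ disjoint positions. To distinguish a uniformly placed bump from $w=0$, the algorithm must query its support with probability at least $1/3$. ∎

## 6. Conclusion and discussion

On a compact convex region where $\lambda_1+\dots+\lambda_{k+1}\ge0$, the global min–max level in degree $k$ can be computed from Lipschitz stochastic gradients. For fixed $k$ the query cost is polynomial and independent of the dimension. No unstable direction is estimated. Contraction of volume keeps enough descending walkers near an optimal surface, and linear algebra extracts that surface.

The result is a complexity guarantee. We have not optimized the exponent, the stated parameters are far too conservative for practical use, and we report no numerical experiments. For fixed $k$, the optimal query exponent lies between $k/2$ and $2k+10$.

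Two questions remain open. The first is whether shared samples can be replaced by independent noise for each walker; our proof uses them in (4.2). The second is whether a polynomial bound holds under the hypothesis $\lambda_{k+1}\ge\mu>0$ alone, which limits the number of unstable directions but not their strength.

## Appendix: Details for the proofs

### Proof of Lemma 3.1

Put $\lambda=\Lambda/r$. Minimize
$$\mathbf M(W+\partial Z)+\lambda\mathbf M(Z)\qquad\text{over }Z\in\mathbf I_{m+1}(K).$$
The choice $Z=0$ has value at most $A$. We may therefore restrict to $\mathbf M(Z)\le A/\lambda$ and $\mathbf M(\partial Z)\le2A$, and (F5) provides a minimizer $Z$. Set $W'=W+\partial Z$.

The set of heavy points is closed, and the points satisfying (F1) are dense in $\operatorname{spt}W'$. It suffices to show that such a point $x$ is heavy for $W$ when $\operatorname{dist}(x,\operatorname{spt}\partial W)>r$. Write $B_s$ for the open ball of radius $s$ about $x$, and put
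$$a(s)=\|W'\|(B_s),\qquad b(s)=\|Z\|(B_s).$$

*Step 1: a lower bound for $a$.* For almost every $s<r$, the chain $S=W'\llcorner B_s$ satisfies $\mathbf M(\partial S)\le a'(s)$ by (F4). Compare $Z$ with $Z+C_xS$, which replaces $S$ by $C_x\partial S$ in $W'$. Minimality and (F3) give
$$a(s)\le\frac sm\,a'(s)+\frac{\lambda s}{m+1}\,a(s).$$
Hence $(\log a)'\ge m/s-\lambda$ almost everywhere. Since $\log a$ is nondecreasing, its increments are at least the integrals of its derivative. Thus $a(s)s^{-m}e^{\lambda s}$ is nondecreasing, and by (F1) its limit at $0$ is $\omega_m$. Using $\omega_m\ge(2/\sqrt m)^m$ and $m\ge2$, we obtain
$$a(s)\ge e^{-1}\omega_m\lambda^{-m}\ge2\theta\qquad\text{for }s\ge1/\lambda. \tag{A.1}$$

*Step 2: growth of $b$.* Compare $Z$ with its restriction to the complement of $B_s$. For almost every $s$,
$$W+\partial(Z\llcorner B_s^c)=W'\llcorner B_s^c+W\llcorner B_s+\langle Z,\|\cdot-x\|,s\rangle .$$
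Minimality and (F4) give
$$a(s)+\lambda b(s)\le\|W\|(B_s)+b'(s).$$
Suppose $x$ is not heavy. Then (A.1) yields $b'\ge\lambda b+\theta$ almost everywhere on $(1/\lambda,r)$. Integrating the derivative of the nondecreasing function $\log(\lambda b+\theta)$, and using (2.3), we find
$$A\ge\lambda b(r)\ge\theta\,(e^{\Lambda-1}-1)\ge20e^{-\Lambda/4}(e^{\Lambda-1}-1)>e^{\Lambda/4}\ge A .$$
This contradiction shows that $x$ is heavy. ∎

### Proof of Lemma 4.3

Define
$$E_0=|\Sigma_*|,\qquad E_i=\Phi_i(E_{i-1})\cup H_i([0,1]\times|\Gamma|).$$
Each $E_i$ contains $|\Gamma|$ and $\operatorname{spt}Y_i$, and it depends only on the first $i$ batches. Put $\xi_i=G_i-\nabla F$. Let $\mathcal G_i$ be the event that $\|\xi_j\|\le\zeta$ on $E_{j-1}$ for every $j\le i$. On $\mathcal G_n$, Proposition 4.2 and Lemma 4.1(c) give
$$\max_{E_n}f\le\max_{E_0}F+\frac{T\zeta^2}2\le c+14r+\frac r2+\frac r2=c+15r .$$
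It remains to show that $\mathbb P(\mathcal G_n)\ge14/15$.

Condition on the first $i-1$ batches and assume $\mathcal G_{i-1}$. Then $\|G_j\|\le3$ on $|\Gamma|$ for $j<i$, and each $\Phi_j$ is $(1+2\alpha)$-Lipschitz. Before subdivision, $\Gamma$ has at most $mn_0$ simplices. So $E_{i-1}$ is a union of at most
$$e^{m\Lambda/2}+nmn_0\le e^{m\Lambda}$$
images of subsets of $[0,1]^k$, under maps with Lipschitz constant at most $2me^{2T}$. Dividing $[0,1]^k$ into small cubes produces a $\zeta/8$-net of $E_{i-1}$ with at most
$$e^{m\Lambda}\big(32m^2e^{2T}/\zeta\big)^m\le e^{4mT}\le e^n$$
points. Here we used (2.2) and $n=12mT/r$.

The $i$th batch is independent of this net. By Chebyshev's inequality,
$$\mathbb P\big(\|\xi_i(0)\|>\zeta/4\big)\le\frac{16}{B\zeta^2}=\frac1{30n}.$$
At a net point $x$, the vector $\xi_i(x)-\xi_i(0)$ is an average of $B$ independent centered vectors of norm at most $2$. Its expected norm is at most $2/\sqrt B\le\zeta/4$. McDiarmid's inequality gives
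$$\mathbb P\big(\|\xi_i(x)-\xi_i(0)\|>\zeta/2\big)\le e^{-B\zeta^2/128}\le e^{-3n}.$$
The field $\xi_i$ is $2$-Lipschitz on $K$. Outside the exceptional events just bounded, it follows that $\|\xi_i\|\le\zeta$ on all of $E_{i-1}$. Summing over $i$,
$$\mathbb P(\mathcal G_n^c)\le\frac1{30}+ne^{-2n}\le\frac1{15}.\qquad∎$$
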